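# Globally Convergent Iterative Formulas of Optimal Order with a Parameter Function

Claude

*Autonomous unpublished manuscript*

**Abstract:** Sha and Tan gave a locally cubic iteration with a positive parameter function, using one value of $f$ and two of $f'$. We study how far optimal order can be combined with convergence from every starting point, for functions on $\mathbb R$ that have a zero and a nowhere vanishing derivative. With the same three evaluations we give a formula of order four for smooth $f$. It converges globally if $f$ is convex or concave, or if $\sup|f'|\le2\inf|f'|$. The constant 2 is sharp for continuous, stationary, superlinear methods without memory that evaluate $f$ only at the current point. For each $n\ge3$ and $K\ge1$ we give a method with $n$ evaluations and optimal order $2^{n-1}$ that converges globally when $\sup|f'|\le K\inf|f'|$. For $K=2$ it also converges globally whenever Newton's method does so for all right-hand sides. No continuous stationary method without memory works for all $K$.

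**Keywords:** Nonlinear equations, multipoint methods, optimal order, global convergence.

## 1 Introduction

We look for a zero $\alpha$ of the real equation
$$f(x)=0 \tag{1}$$
by a stationary iteration without memory, $x^{(k+1)}=\Phi(x^{(k)})$. The basic example is Newton's method,
$$\Phi(x)=x-u(x),\qquad u=f/f'. \tag{2}$$
Sha and Tan [1] proposed
$$\Phi(x)=x-\frac{\big(\frac32f'(x)-\frac12f'(\phi(x))\big)f(x)}{\tau(x)f(x)^2+f'(x)^2}, \tag{3}$$
where $\phi$ is a quadratically convergent iteration and the parameter function $\tau>0$ keeps the denominator from vanishing. Their main theorem states that (3) is locally cubic at a simple zero. When $\phi$ is Newton's map, a step costs three evaluations.

The best local orders are known. Jarratt [2] reached order four with one value of $f$ and two of $f'$, and Kung and Traub [3] reached order $2^{n-1}$ with $n$ evaluations. Colbrook [4] proved that this is optimal: for every stationary method without memory using $n$ evaluations, and every $p>2^{n-1}$, order $p$ fails for some entire $f$ with $\frac34\le f'\le\frac54$ on $\mathbb R$.

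The global results we know have lower order for their cost, or keep more information.

- Kahan [5] studied Newton's method through its two-cycles. Thorlund-Petersen [6] characterized the increasing functions for which it converges globally for all right-hand sides.
- Monotone convergence holds, under additional hypotheses, at order three with three evaluations [7] and at order eight with five [8].
- Alefeld [9] forces convergence by interval arithmetic. Wang, Chen and Xia [10] use memory to obtain global convergence for monotone concave functions, with order $1+\sqrt3$ per pair of evaluations in the smooth case.
- Wasilkowski [11] showed that no stationary iteration using linear information is globally convergent for all complex analytic functions with simple zeros.

Here we obtain optimal order and global convergence together, without memory or extra evaluations. Let $\tau$ be a positive continuous function, and put
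$$v=\frac{f(x)f'(x)^3}{f'(x)^4+\tau(x)f(x)^4},\qquad y=x-\tfrac23v,\qquad D=\tfrac34\big(f'(y)-f'(x)\big).$$
Our replacement for (3) is
$$\Phi(x)=x-\frac{f(x)f'(x)^3}{f'(x)^4+f'(x)^3D-f'(x)^2D^2+20D^4+\tau(x)f(x)^4}. \tag{4}$$
The node $\frac23$ is Jarratt's, and the use of $\tau$ follows [1]. What is new is the global convergence and the determination of its limits.

Section 2 analyses (4) and a family of order $2^{n-1}$. It then shows that the conditions on $\sup|f'|/\inf|f'|$ cannot be relaxed for continuous methods, and that they disappear if $\tau$ grows with the iteration index. Section 3 contains examples.

## 2 The main results

Call $f$ *admissible* if $f\in C^1(\mathbb R)$, $f'$ vanishes nowhere, and $f$ has a zero $\alpha$. A method *converges globally* for $f$ if its iterates tend to $\alpha$ from every $x^{(0)}\in\mathbb R$. We write $e=x-\alpha$, and $f[\,\cdot\,]$ denotes a divided difference. Our schemes are unchanged by $f\mapsto-f$, so in the global proofs we take $f'>0$.

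We need two lemmas. The first is the easy half of the classical two-cycle criterion (see [5]).

**Lemma 1** *Let $\Phi:\mathbb R\to\mathbb R$ be continuous, and suppose all its orbits tend to $\alpha$. Then $\Phi(x)>x$ and $\Phi(\Phi(x))>x$ for $x<\alpha$. The reverse inequalities hold for $x>\alpha$.*

**Proof.** Let $\Psi$ be $\Phi$ or $\Phi\circ\Phi$. It has no fixed point other than $\alpha$, so $\Psi(x)-x$ has constant sign on $(-\infty,\alpha)$. If this sign were negative, orbits starting there would move away from $\alpha$. The other side is symmetric. ∎

**Lemma 2** *Let $P(w)=1+w-w^2+20w^4$ and $t=1+\frac43w$. For all real $w$,*
$$P(w)\ge\tfrac34\max\{1,t\},\qquad P(w)\ge\min\{1,t\}.$$

**Proof.** The arithmetic–geometric mean inequality gives $|w|\le\frac3{16}+16w^4$ and $w^2\le\frac1{16}+4w^4$. Hence $P\ge\frac34$, and $P-\frac34t=\frac14-w^2+20w^4\ge0$.

For $w\ge0$ we have $P-1=w(1-w+20w^3)\ge0$. For $-\frac13\le w\le0$ we have $P-t=-\frac w3-w^2+20w^4\ge0$. For $w<-\frac13$ we have $t<\frac34\le P$. ∎

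By Lemma 2, the denominator in (4) is at least $\frac34f'(x)^4+\tau f(x)^4$. As in (3), it can vanish only at a multiple zero. When $f'(x)\ne0$,
$$v=\frac{u}{1+\tau u^4},\qquad \Phi(x)=x-\frac{u}{P(w)+\tau u^4},\qquad w=\tfrac34(t-1),\quad t=\frac{f'(y)}{f'(x)}. \tag{5}$$

**Theorem 3** *Let $f$ be $C^4$ near a simple zero $\alpha$, and let $c_j=f^{(j)}(\alpha)/(j!f'(\alpha))$. As $e\to0$, uniformly for parameter values with $\tau|e|\le1$, scheme (4) satisfies*
$$\Phi(x)-\alpha=\big(2c_2^3-c_2c_3+\tfrac19c_4\big)e^4+o(e^4)+O(\tau|e|^5).$$
*In particular, it has order at least four.*

**Proof.** Taylor expansion gives, in turn,
$$\begin{aligned}
u/e&=1-c_2e+2(c_2^2-c_3)e^2+(-4c_2^3+7c_2c_3-3c_4)e^3+o(e^3),\\
y-\alpha&=\tfrac13e+\tfrac23c_2e^2-\tfrac43(c_2^2-c_3)e^3+O(e^4),\\
w&=-c_2e+(3c_2^2-2c_3)e^2+(-8c_2^3+10c_2c_3-\tfrac{26}9c_4)e^3+o(e^3),\\
P(w)&=1-c_2e+2(c_2^2-c_3)e^2+(-2c_2^3+6c_2c_3-\tfrac{26}9c_4)e^3+o(e^3).
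\end{aligned}$$
Substitute these into $\Phi(x)-\alpha=e\,(P-u/e+\tau u^4)/(P+\tau u^4)$. ∎

If $f$ is only $C^3$, as in [1], the same expansions give $\Phi(x)-\alpha=o(e^3)$. At a zero of multiplicity $m\ge2$ of a smooth function, $u/e\to1/m$ and $t\to(1-\frac2{3m})^{m-1}$. Since $P\ge\frac34$, the error ratio tends to a number in $[\frac13,1)$. So (4) also keeps the linear convergence of (3) at multiple zeros.

**Theorem 4** *Let $f$ be admissible and satisfy one of the following conditions:*

*(i) $\sup|f'|\le2\inf|f'|$;*

*(ii) $|f'(z)|\le\frac32\max\{|f'(a)|,|f'(b)|\}$ whenever $a\le z\le b$.*

*Then, for every positive continuous $\tau$, scheme (4) converges globally, and $|\Phi(x)-\alpha|<|x-\alpha|$ for all $x\ne\alpha$. Condition (ii) holds for every admissible convex or concave $f$.*

**Proof.** Let $x\ne\alpha$ and $s=x-\Phi(x)$. Put $\mu=u/e=f[x,\alpha]/f'(x)>0$. Then $s/e=\mu/(P+\tau u^4)>0$, and we must show that $s/e<2$. Since $\tau u^4>0$, this follows whenever $\mu\le2P$.

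Under (i), the mean value theorem and Lemma 2 give $\mu\le2\min\{1,t\}\le2P$.

Under (ii), if $\alpha$ lies on the closed segment from $x$ to $y$, then $\mu\le\frac32\max\{1,t\}\le2P$. Otherwise $|e|>|x-y|=\frac23|v|$. Since $P+\tau u^4>\frac34(1+\tau u^4)$, we then get $|s|<\frac43|v|<2|e|$.

Thus $|x^{(k)}-\alpha|$ decreases to a limit $\rho$. By continuity, any limit point $z$ of the iterates satisfies $|\Phi(z)-\alpha|=|z-\alpha|=\rho$, so $\rho=0$. Finally, $|f'|$ is monotone for an admissible convex or concave $f$, which gives (ii). ∎

To pass the constant 2 we need further values of $f$, as Theorem 7 will show. Fix $n\ge3$ and $K\ge1$, and let $\sigma(s)=\max\{-\frac12,\min\{s,\frac12\}\}$.

If $v=0$, put $\Phi(x)=x$. Otherwise let $z_0=x$, $d_0=v$ and $z_1=x-v$. For $j=1,\dots,n-2$, let $p_j$ be the Hermite interpolant of $f$ at $z_0,z_0,z_1,\dots,z_j$, and put
$$b_j=f'(x)\Big[1+\sigma\Big(\frac{p_j'(z_j)}{f'(x)}-1\Big)\Big],\qquad d_j=d_{j-1}\,\sigma\Big(\frac{f(z_j)}{b_jd_{j-1}}\Big),\qquad z_{j+1}=z_j-d_j. \tag{6}$$
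If some $d_j$ vanishes, all later ones are set to zero. Finally, let
$$r=\frac{f(z_1)}{f(x)},\quad \omega=\frac{d_1+\dots+d_{n-2}}{v},\quad h=\frac{1+\min\{\omega,\frac1{4K}\}}{\max\{1,-4Kr\}},\quad \Phi(x)=x-hv. \tag{7}$$
A step uses the $n$ values $f(x),f'(x),f(z_1),\dots,f(z_{n-2})$. Without the cut-offs, (6) is the familiar construction of optimal methods by Hermite interpolation (see [12]).

We have $b_j/f'(x)\in[\frac12,\frac32]$ and $|d_j|\le\frac12|d_{j-1}|$. So the nodes are distinct until some $d_j$ vanishes, and the scheme is well defined. The same bounds show that, for $f'(x)\neq0$, the nodes and the output depend continuously on the data. Moreover, $d_1/v$ has the sign of $r$, and $d_1$ dominates the later terms. Therefore
$$\operatorname{sign}\omega=\operatorname{sign}r,\qquad |\omega|\le1-2^{2-n},\qquad \frac{2^{2-n}}{\max\{1,4K|r|\}}\le h\le1+\frac1{4K}. \tag{8}$$

**Theorem 5** *(a) Let $f$ be $C^n$ near a simple zero $\alpha$. Then scheme (6)–(7) satisfies $\Phi(x)-\alpha=O(e^{2^{n-1}})$, uniformly for $\tau|e|\le1$.*

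*(b) Let $f$ be admissible, and suppose that*
$$|x-z|\le K\Big(1+\Big|\frac{f(z)}{f(x)}\Big|\Big)|x-\alpha| \tag{9}$$
*for all $x\ne\alpha$ and all $z$ between $x$ and $x-u(x)$. Then the scheme converges globally for every positive continuous $\tau$.*

**Proof.** (a) Put $\varepsilon_j=z_j-\alpha$. We show by induction that
$$|\varepsilon_{j+1}|\le C|\varepsilon_j|\,|e|^{2^j}\qquad(0\le j\le n-2).$$
This gives $\varepsilon_j=O(e^{2^j})$ and $d_j=\varepsilon_j(1+O(e))$. The case $j=0$ follows from $v=e+O(e^2)$.

Let $j\ge1$. If $\varepsilon_j=0$, all later errors vanish. Otherwise the interpolation remainder gives
$$f'(z_j)-p_j'(z_j)=f[z_0,z_0,z_1,\dots,z_j,z_j]\,(z_j-z_0)^2\prod_{i=1}^{j-1}(z_j-z_i)=O(e^{2^j}).$$
Hence $p_j'(z_j)=f'(\alpha)+O(e^{2^j})$. Also $\varepsilon_j/d_{j-1}=O(e)$. Both arguments of $\sigma$ in (6) are therefore $O(e)$, and
$$d_j=f(z_j)/p_j'(z_j)=\varepsilon_j\big(1+O(e^{2^j})\big).$$
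This completes the induction. Since $r$ and $\omega$ are $O(e)$, we have $h=1+\omega$ and $\Phi(x)=z_{n-1}$.

(b) Every step points towards $\alpha$. Call it a *crossing* if $x$ and $\Phi(x)$ lie strictly on opposite sides of $\alpha$. A step that is not a crossing increases neither $|e|$ nor $|f|$.

If $r\le-\frac12$, then $h<\frac1{4K|r|}\le\frac1{K(1+|r|)}$. By (9) with $z=z_1$, we get $h|v|<|e|$, so there is no crossing. Crossings are thus of two types.

*Type I: $r\ge0$.* Here $|v|\le|e|$, so by (8)
$$|\Phi(x)-\alpha|=h|v|-|e|\le\frac{|e|}{4K}.$$

*Type II: $-\frac12<r<0$.* Here $h<1$, so $\Phi(x)$ lies between $\alpha$ and $z_1$. By monotonicity and (9),
$$|f(\Phi(x))|\le\tfrac12|f(x)|,\qquad |\Phi(x)-\alpha|\le|v|\le\tfrac32K|e|.$$

Suppose there are infinitely many crossings, starting from the points $a_1,a_2,\dots$. Then $a_i$ and $a_{i+2}$ lie on the same side of $\alpha$. If crossing $i$ or crossing $i+1$ has type I, then $|a_{i+2}-\alpha|\le\frac38|a_i-\alpha|$. If both have type II, then $|f(a_{i+2})|\le\frac14|f(a_i)|$.

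In either case $a_{i+2}$ lies between $a_i$ and $\alpha$. So along each parity class of $i$, neither $|a_i-\alpha|$ nor $|f(a_i)|$ increases, and at least one of them tends to zero. Hence $a_i\to\alpha$. The iterates after $a_i$, up to $a_{i+1}$, lie within $\frac32K|a_i-\alpha|$ of $\alpha$. So the whole sequence converges to $\alpha$.

If there are finitely many crossings, the iterates are eventually monotone and have a finite limit. If this limit were not $\alpha$, then (8) would bound the steps $h|v|$ away from zero, which is impossible. ∎

A comparison of successive crossings also appears in [10, Lemma 3.1], for concave functions. We next show that (9) covers several large classes. Inequality (10) below is the no-two-cycle condition for Newton's method, in the spirit of [5, 6].

**Proposition 6** *An admissible $f$ satisfies (9) in each of the following cases:*

*(a) $\sup|f'|\le K\inf|f'|$;*

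*(b) $K\ge2$, and Newton's method converges globally for $f-\gamma$ for every $\gamma\in f(\mathbb R)$;*

*(c) $f$ is a polynomial of degree at most $d$, and $K\ge d^2$.*

**Proof.** Inequality (9) is trivial if $z$ lies between $x$ and $\alpha$. After a reflection we may assume $x<\alpha<z$. Put $\delta=\alpha-x$, $L=z-x$ and $S=|f(x)|+|f(z)|$. We must show that $L|f(x)|\le KS\delta$.

(a) We have $L\inf f'\le S$ and $|f(x)|\le\delta\sup f'$.

(b) We first claim that
$$f[a,b]<f'(a)+f'(b)\qquad(a<b). \tag{10}$$
If this fails, then $\gamma=f(a)+(b-a)f'(a)$ lies strictly between $f(a)$ and $f(b)$. Newton's map for $f-\gamma$ sends $a$ to $b$, and sends $b$ to a point at most $a$. This contradicts Lemma 1.

Now let $g(s)=f[x,x+s]$. By (10),
$$g'(s)=\frac{f'(x+s)-g(s)}s>-\frac{f'(x)}s.$$
Also $f'(x)\le|f(x)|/L$, because $L\le|u(x)|$. Integrating from $\delta$ to $L$, with $\lambda=L/\delta$, gives
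$$\frac SL=g(L)\ge\frac{|f(x)|}\delta\Big(1-\frac{\ln\lambda}\lambda\Big)\ge\frac{|f(x)|}{2\delta}.$$

(c) The oscillation of $f$ on $[x,z]$ is $S$. Markov's inequality gives $|f'|\le d^2S/L$ on this interval, so $|f(x)|\le d^2S\delta/L$. ∎

Case (b) includes the admissible convex and concave functions and, by [6], admissible sums of an increasing convex and an increasing concave function. On this whole class, order $2^{n-1}$ is available without giving up global convergence.

We turn to the limits. A *continuous method* has fixed derivative orders $\nu_1,\dots,\nu_n\ge0$ and computes
$$z_i=Z_i(x,Y_1,\dots,Y_{i-1}),\qquad Y_i=f^{(\nu_i)}(z_i),\qquad \Phi_f(x)=Z_{n+1}(x,Y_1,\dots,Y_n).$$
Each $Z_i$ need only be defined and continuous on the arguments produced by the class of functions considered. Schemes (4) and (6)–(7) are continuous methods on smooth admissible functions.

Let $B_K$ be the class of $f\in C^\infty(\mathbb R)$ with $0<\sup|f'|\le K\inf|f'|$. Every such $f$ is admissible.

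**Theorem 7** *(a) Let $K>2$. Suppose that a continuous method on $B_K$ evaluates $f$ only at $x$, together with any fixed number of derivatives at any points. Suppose also that it is superlinear on each $\ell_a(z)=z-a$, that is, $\Phi_{\ell_a}(x)-a=o(x-a)$ as $x\to a$. Then it fails to converge globally for some $f\in B_K$.*

*(b) No continuous method converges globally for all $f\in\bigcup_{K<\infty}B_K$. Nor does any converge globally for all polynomials with $f'>0$ on $\mathbb R$.*

**Proof.** (a) Choose $\eta\in(0,\frac12)$ with $\frac1{1-\eta}+1+2\eta<K$. The sets
$$E_j=\{a:\ |\Phi_{\ell_a}(a+s)-a|\le\eta|s|\ \text{ for all }|s|\le1/j\}$$
are closed and cover $\mathbb R$. By Baire's theorem, one of them has an interior point $x_0$. For small $\delta>0$ put
$$x_1=\Phi_{\ell_{x_0+\delta}}(x_0),\qquad L=x_1-x_0,\qquad b=x_0-2\eta L.$$
Then $(1-\eta)\delta\le L\le(1+\eta)\delta$. If $\delta$ is small enough, the defining bound of $E_j$ also applies to $\ell_b$ at $x_1$, and gives
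$$\Phi_{\ell_b}(x_1)\le b+\eta(1+2\eta)L\le x_0.$$

Prescribe $f(x_0)=-\delta$ and $f(x_1)=(1+2\eta)L$, which are the function values seen in these two steps. The mean slope between the two points is $\delta/L+1+2\eta$, and it lies in $(1,K)$. So there is a smooth $f$ with these values and $1\le f'\le K$, such that $f'=1$ near each of the finitely many points sampled in the two steps.

This $f$ gives the same data as the two linear functions. Hence $\Phi_f(\Phi_f(x_0))\le x_0$, although $f(x_0)<0$. By Lemma 1 the method does not converge globally for $f$.

(b) Suppose such a method exists. Call $f$ a *ramp* if $f$ is smooth, $f'\ge1$, and $f$ equals $f_-(z)=z-1$ to the left of some interval and $f_+(z)=z+1$ to its right. We first show that for every ramp the method is defined, $\Phi_f$ is continuous, and
$$\Phi_f(x)>x,\quad\Phi_f(\Phi_f(x))>x\qquad\text{when }f(x)<0, \tag{11}$$
with the reverse inequalities when $f(x)>0$. For the first class this is Lemma 1, since ramps belong to it.

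For the polynomial class, it suffices to match any finite list of values and derivatives of a ramp $f$ by a polynomial $p$ with $p'>0$ on $\mathbb R$. We can then match $f(x)$ and the data of two steps, and apply Lemma 1 to $p$.

Let $\mathcal L$ be the list of distinct evaluation functionals, with nodes in $[-R,R]$. The image under $\mathcal L$ of the polynomials with $p'>0$ is convex. By Hermite interpolation, every vector near $\mathcal Lf$ equals $\mathcal Lg$ for some smooth $g$ with $g'>0$ on $[-R,R]$. Such a $g$ is approximated on $[-R,R]$, with any finite number of derivatives, by polynomials $g(0)+\int_0^z(q^2+\epsilon)$, where $q$ approximates $\sqrt{g'}$ and $\epsilon>0$. The convex image is therefore dense in a neighbourhood of $\mathcal Lf$, and so contains $\mathcal Lf$. This proves (11).

For $x\in(-1,1)$, consider two executions of the method from $x$.

- In the *left* execution, answer with $f_-$ at points $z\le x$ and with $f_+$ at points $z>x$.
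- In the *right* execution, answer with $f_-$ at points $z<x$ and with $f_+$ at points $z\ge x$.

At each stage, the answers come from a ramp whose transition lies in a sufficiently short interval beside $x$. So both executions are defined, and by (11) their outputs satisfy $\varphi_-(x)>x$ and $\varphi_+(x)<x$, respectively.

There is an open interval $I\subset(-1,1)$ on which, in both executions, each $z_i(x)-x$ is continuous and is either identically zero or nowhere zero. Indeed, if this holds for the earlier nodes, then the earlier answers are continuous, so $z_i$ is continuous, and we shrink $I$. It follows that $\varphi_\pm$ are continuous on $I$.

Fix $a\in I$ and take $\epsilon>0$ so small that $[a-\epsilon,a+\epsilon]\subset I$ and
$$\varphi_-(a-\epsilon)>a+\epsilon,\qquad\varphi_+(a+\epsilon)<a-\epsilon.$$
We may also assume that, in these two executions, every node other than the starting point is more than $2\epsilon$ away from it. A ramp $f$ with transition interval $[a-\epsilon,a+\epsilon]$ then reproduces both executions.

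Its zero $\alpha$ lies inside this interval, and $\Phi_f(\alpha)=\alpha$ by (11) and continuity. Since $\Phi_f(a-\epsilon)>a+\epsilon$, some $x_0\in(a-\epsilon,\alpha)$ has $\Phi_f(x_0)=a+\epsilon$. Then $\Phi_f(\Phi_f(x_0))<a-\epsilon<x_0$, contradicting (11). ∎

Part (b) is a real counterpart, for continuous rules, of the theorem in [11]. It does not settle the conjecture made there on polynomials with real simple zeros.

The obstruction disappears if the parameter may depend on the iteration index. The idea is that of diminishing steps [13], and it costs no order here.

**Theorem 8** *In step $k$ of scheme (4) or (6)–(7), use the parameter value $\tau_k=k+1$. Then the iterates converge globally for every admissible $f$. If $f$ is $C^4$, respectively $C^n$, near $\alpha$, then $e_k=x^{(k)}-\alpha$ satisfies $e_{k+1}=O(e_k^4)$, respectively $e_{k+1}=O(e_k^{2^{n-1}})$.*

**Proof.** Both schemes have the form $x-hv$ with $0<h\le\frac43$. For (4), $h=(1+\tau u^4)/(P+\tau u^4)\ge\min\{1,1/P\}$. Since $|v|\le|u|$, the ratios $t$ and $r$ are bounded for $x$ in a bounded set, uniformly in $\tau$. So $h$ is bounded away from zero on such a set.

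As $|v|\le\tau^{-1/4}$, we have $|e_{k+1}|\le\max\{|e_k|,\frac43\tau_k^{-1/4}\}$, and the iterates are bounded. After a crossing, $|e_{k+1}|\le\frac43\tau_k^{-1/4}$. So infinitely many crossings force $e_k\to0$. Otherwise the iterates are eventually monotone. A limit other than $\alpha$ would make the steps at least $c/\tau_k$ for some $c>0$, and these have a divergent sum. Thus $e_k\to0$.

Assume that no $e_k$ is zero, and put $W_k=\tau_ke_k^4$. Since $u/e\to1$, there is $c\in(0,\frac12]$ such that $c/(1+W_k)\le hv/e_k\le\frac32$ for large $k$. Hence
$$|e_{k+1}|\le\Big(1-\frac c{1+W_k}\Big)|e_k|.$$
If $W_k>1$ for all large $k$, then $e_{k+1}^4\le e_k^4-c/(2\tau_k)$ for all large $k$, which is impossible. So $W_k\le1$ for arbitrarily large $k$. For such $k$, once large enough,
$$W_{k+1}\le\frac{k+2}{k+1}\Big(1-\frac c2\Big)^4W_k\le W_k.$$
Therefore $W_k\le1$ from some index on, and $e_k$ decays geometrically. In particular $\tau_ke_k\to0$, and Theorems 3 and 5(a) apply. ∎

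Theorems 3, 4, 5 and 7, Proposition 6(a) and the bound of [4] give the following classification.

**Corollary 9** *Consider continuous methods that converge globally for every $f\in B_K$.*

*(a) A superlinear one that evaluates $f$ only at the current point exists if and only if $K\le2$. In that case (4) attains order four with three evaluations.*

*(b) If further values of $f$ are allowed, then order $2^{n-1}$ is attained with $n$ evaluations for every finite $K$ and every $n\ge3$.*

*(c) For $K\ge\frac53$ these orders are the largest possible for the given numbers of evaluations. No single method serves all $K$.*

## 3 Numerical examples

The following examples can be checked by hand. They concern convergence only: we make no claim about the number of steps needed to reach the region of fast convergence.

1. Let $f(x)=\exp(x)-1$, and let $\phi$ be Newton's map. For $x<-\ln(1+\ln3)\approx-0.741$ we have $f'(\phi(x))>3f'(x)$ and $f(x)<0$. So (3) moves away from the zero at every step, for every $\tau>0$. By Theorem 4, scheme (4) converges from every starting point.

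2. Let $f(x)=3x+2\sqrt{x^2+1}+100$, which is admissible and convex. Jarratt's method is $x-\frac{3t+1}{6t-2}u$ with $t=f'(x-\frac23u)/f'(x)$. Here $t=1$ at $\alpha$ and $t\approx0.21$ at $x=2$, so the method has a pole between these points. Scheme (4) has no pole and converges globally.

3. Let $f(x)=x^5-3x^3+6x$. Then $f'=5x^4-9x^2+6>0$, and Newton's method has the cycle $1\mapsto-1\mapsto1$. By Proposition 6(c), scheme (6)–(7) with $K=25$ converges globally, with order $2^{n-1}$, for this and every other admissible quintic.
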